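\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Exp}[1]{{\rm E}[ #1 ]}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}

\title{The Distribution of the Sample Core for Matrix Normal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample core of $n$ data matrices of size $p_1\times p_2$ is their
sample covariance matrix after whitening by the separable maximum
likelihood estimator. Core shrinkage estimators and several tests of
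separability are built from its eigenvalues, whose joint distribution has
been unknown. For normal data, we obtain the exact joint density of the
separable estimator and the sample core whenever $n>p_1/p_2+p_2/p_1$. We
then take the population covariance to be separable, and let $p=p_1p_2$
grow with $p_1$ and $p_2$ of the same order. For all
$n\geq \sqrt p\,(\log p)^4$, the joint law of all the eigenvalues is shown
to be asymptotically equal, in total variation, to an explicit ensemble:
the fixed-trace Wishart law multiplied by a Gaussian factor whose effect
does not vanish. This gives the limiting null distribution of John's
statistic and, when $p$ and $n$ are proportional, of all analytic linear
spectral statistics. For identity covariance and $n>p$, we also show that
the whole sample core has, asymptotically in total variation, a density
proportional to $|C|^{(n-p-1)/2}$. An asymptotic formula for the volume of
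the set of core matrices follows.
\end{abstract}

\section{Introduction}
Much of classical multivariate analysis rests on one formula, the joint
density of the eigenvalues of a Wishart matrix. It supplies null
distributions for tests of sphericity, and it underlies risk calculations
for estimators that shrink sample eigenvalues. When the observations
$Y_1,\ldots,Y_n$ are $p_1\times p_2$ matrices, the reference model is
usually not sphericity but separability, under which the covariance of the
$p=p_1p_2$ entries is a Kronecker product $\Sigma_2\otimes\Sigma_1$
\citep{dawid}. No comparable formula has been available for this model.

The statistic for which one is needed was identified by \citet{hmz}. They
decompose the sample covariance matrix as
$S=\hat K^{1/2}\hat C\hat K^{1/2}$, where $\hat K$ is the separable maximum
likelihood estimator (MLE) and $\hat C$ is the \emph{sample core}. Their
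covariance estimator shrinks $\hat C$ towards the identity, by an amount
determined from its eigenvalues. They point out that the distribution of
$\hat C$ is unknown, and that this stands in the way of a theory of core
shrinkage. The same gap appears in testing. The likelihood ratio statistic
for separability \citep{lu,mitchell} is $-n\log|\hat C|$, and the
high-dimensional tests of \citet{sung} and \citet{masak} are also
based on the sample core.

What is known in high dimensions comes from treating $\hat C$ as a
perturbation of a Wishart matrix. \citet{forw} show that the relative error
of $\hat K$ is of order $n^{-1/2}\log p$ when $p_1$ and $p_2$ are
comparable. \citet{sung} extend such bounds, and deduce an asymptotic
spectral equivalence between $\hat C$ and $S$ when $p/n$ converges. They
note that the rate is too slow to determine the law of a linear spectral
statistic, and their simulations disagree with the corresponding Wishart
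limit. \citet{masak} prove consistency of John's test applied to the core,
and calibrate it by simulation for lack of a formula for its null
distribution.

In this article we determine the distribution itself. Suppose that the data
are normal with separable covariance, that $p_1$ and $p_2$ grow at the same
rate, and that $n\geq\sqrt p\,(\log p)^4$. Our main result is that the
$m=\min(n,p)$ nonzero eigenvalues of $\hat C$ have, up to an error that
vanishes in total variation, the joint density
\begin{equation}
\label{eqn:main}
\text{const}\times\prod_{i<j}(\lambda_i-\lambda_j)\,
\prod_{j}\lambda_j^{(|n-p|-1)/2}\,
\exp\Big\{-\frac n4\Big(\frac1{p_1^2}+\frac1{p_2^2}\Big)\sum_j\lambda_j^2\Big\}
\end{equation}
on $\lambda_1>\cdots>\lambda_m>0$, $\sum_j\lambda_j=p$. Without the last
factor, this is the eigenvalue density of a Wishart matrix rescaled to have
trace $p$. The last factor is therefore the entire effect on the spectrum
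of having estimated about $(p_1^2+p_2^2)/2$ parameters. The result allows
$n$ to be much smaller or much larger than $p$, and because it holds in
total variation, it applies to every function of the eigenvalues at once.

In the next section we derive the exact joint density of $\hat K$ and
$\hat C$ for an arbitrary population covariance. Section 3 contains the
approximation (\ref{eqn:main}), along with an approximation to the law of
the whole matrix $\hat C$ for $n>p$ and a formula for the volume of the set
of cores. In Section 4 we obtain null distributions for tests of
separability, show that John's test loses no power against contiguous
alternatives from the estimation of the separable covariance, and examine
the empirical Bayes shrinkage weight. Section 5 describes what remains
open. Proofs are collected in an appendix.

\section{The exact distribution}

\subsection{Core matrices}
Let $y_1,\ldots,y_n$ be i.i.d.\ $N_p(0,\Sigma)$, where $y_i$ is the
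vectorization of $Y_i$, and let $S=\sum_i y_iy_i^\top/n$. The separable MLE
$\hat K$ minimizes $\log|K|+\tr(K^{-1}S)$ over positive definite Kronecker
products $K$. Set
\[
g=p_1/p_2+p_2/p_1 .
\]
We assume throughout that $n>g$, so that $\hat K$ exists uniquely with
probability one \citep{derksen}. The sample core is
$\hat C=\hat K^{-1/2}S\hat K^{-1/2}$, with symmetric square roots.

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner
product and norm, and $\|\cdot\|_\op$ for the operator norm. Let
\[
\cT=\{I_{p_2}\otimes a+b\otimes I_{p_1}:\ a,b \text{ symmetric with trace zero}\},
\]
and let $\mu$ be the orthogonal projection onto $\cT$. The dimension of
$\cT$ is $d=d_1+d_2$, where $d_j=p_j(p_j+1)/2-1$. The likelihood equations
say that a positive semidefinite matrix $C$ is a core precisely when
$\tr C=p$ and $\mu(C)=0$ \citep[Proposition 3]{hmz}.

\begin{definition}
For a symmetric $p\times p$ matrix $C$, let $\Phi_C$ be the linear map from
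traceless symmetric $p_2\times p_2$ matrices to traceless symmetric
$p_1\times p_1$ matrices given by
$\ip{a}{\Phi_Cb}=\ip{C}{b\otimes a}/\sqrt p$. Let
$J(C)=|I-\Phi_C^\top\Phi_C|$.
\end{definition}

The map $\Phi_C$ is linear in $C$, with $\Phi_{I}=0$ and
$\|\Phi_C\|\leq\|C\|/\sqrt p$. If $C$ is a core, the bilinear form
$(T,T')\mapsto\tr(TCT')$ on $\cT\oplus\mathbb RI_p$ has the matrix
\begin{equation}
\label{eqn:gram}
\begin{pmatrix} I&\Phi_C&0\\ \Phi_C^\top&I&0\\0&0&1\end{pmatrix}
\end{equation}
in an orthonormal basis. Thus $J(\hat C)$ is, up to a constant, the
determinant of the observed information of the separable model in whitened
coordinates.

A separable transformation of the data changes $\hat C$ only by an
orthogonal conjugation \citep[Proposition 4]{hmz}. So if $\Sigma$ is
separable, the eigenvalues of $\hat C$ have the same law as they do when
$\Sigma=I_p$. We will compare them to those of the fixed-trace Wishart
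matrix
\[
\bar S=p\,\Sigma^{-1/2}S\Sigma^{-1/2}/\tr(\Sigma^{-1}S),
\]
which could be computed if $\Sigma$ were known up to scale.

\subsection{The joint density}
Let $dK$ be the measure on separable covariance matrices that is invariant
under separable transformations, and that agrees at $I_p$ with Lebesgue
measure on the tangent space $\cT\oplus\mathbb RI_p$. Lebesgue measures are
always normalized by the Frobenius inner product. Let $Q$ be the law of
$\bar S$ restricted to the cores,
\[
Q(dC)=\delta(\mu(C))\Pr(\bar S\in dC)\qquad\text{on }\{J>0\}.
\]
Here $\delta(\mu)$ denotes the limit as $s\downarrow0$ of
$1\{\|\mu\|\leq s\}$ divided by the volume of the ball of radius $s$ in
$\cT$. By the coarea formula, such a limit defines a measure wherever the
constraint is a submersion. If $n\geq p$, then $Q$ is a multiple of
$|C|^{(n-p-1)/2}dC$, where $dC$ is Lebesgue measure on the set of cores.

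\begin{proposition}
\label{prop:exact}
For $n>g$ and any positive definite $\Sigma$, the density of
$(\hat K,\hat C)$ with respect to $dK\times Q$ is
\[
J(C)\,|\Sigma^{-1}K|^{n/2}\exp\{-n\tr(\Sigma^{-1}K^{1/2}CK^{1/2})/2\}
\]
times a constant that does not depend on $\Sigma$.
\end{proposition}

The conditional density of $\hat K$ in the separable case is of the type
given by \citet{bn} for transformation models. A related change of
variables for doubly stochastic matrices was studied by
\citet{cappellini}.

When $\Sigma=I_p$, one Kronecker factor can be integrated out. Write
$\hat K=(I+\hat b)\otimes\hat A$ with $\tr\hat b=0$. Let $\cB$ be the law
of $p_2W/\tr W-I$, where $W$ is a $p_2\times p_2$ standard Wishart matrix
with $np_1$ degrees of freedom. Define
\[
M(C,b)=I_{p_1}+\sqrt{p_1/p_2}\,\Phi_Cb,\qquad
h(C,b)=J(C)\,|M(C,b)|^{-np_2/2}.
\]

\begin{corollary}
\label{cor:exact}
Let $n>g$ and $\Sigma=I_p$. Then $(\hat C,\hat b)$ has density proportional
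to $h$ with respect to $Q\times\cB$. The matrix
$\hat W=M(\hat C,\hat b)^{1/2}\hat A\,M(\hat C,\hat b)^{1/2}$ is
independent of $(\hat C,\hat b)$, and $np_2\hat W$ is standard Wishart with
$np_2$ degrees of freedom. If $n\geq p$, the Lebesgue density of $\hat C$
is $c_n|C|^{(n-p-1)/2}\int h(C,b)\,\cB(db)$, where
\[
c_n=p_1^{d_2/2}p_2^{d_1/2}\,
\frac{\kappa_p(n)\,\kappa_1(np)}{\kappa_{p_1}(np_2)\,\kappa_{p_2}(np_1)},
\qquad
\kappa_k(N)=\frac{(N/2)^{Nk/2}}{2^{k(k-1)/4}\,\Gamma_k(N/2)} .
\]
\end{corollary}

\section{The distribution in high dimensions}

\subsection{Eigenvalues of the sample core}
Limits in this section are taken along any sequence of dimensions and
sample sizes for which
\begin{equation}
\label{eqn:regime}
p\rightarrow\infty,\qquad g\text{ is bounded},\qquad n\geq\sqrt p\,(\log p)^4 .
\end{equation}

\begin{theorem}
\label{thm:eigen}
Let $\Sigma$ be separable and assume (\ref{eqn:regime}). Then the total
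variation distance between the joint law of the nonzero eigenvalues of
$\hat C$ and the law with density (\ref{eqn:main}) converges to zero.
\end{theorem}

The theorem can be restated in terms of the standardized statistic of
\citet{john},
\[
u(C)=\tfrac12\big(n\|C-I_p\|^2/p-p-1\big).
\]
The density (\ref{eqn:main}) is that of the eigenvalues of $\bar S$,
reweighted by $e^{-gu/2}$. It is known that
\begin{equation}
\label{eqn:john}
u(\bar S)\stackrel{d}{\rightarrow}N(0,1)\quad\text{as }n,p\rightarrow\infty,
\end{equation}
for every limit of $p/n$ in $[0,\infty]$ \citep{lw,birke}. Since $g\geq2$,
the reweighting is never negligible.

Some intuition for the weight comes from the definition of $Q$. Given the
eigenvalues, the eigenvectors of $\bar S$ are uniformly distributed, and
$\mu(\bar S)$ is a $d$-dimensional random vector whose scale is
proportional to $\|\bar S-I_p\|$. If nothing else about the spectrum
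mattered, its density at zero would be proportional to
$\|\bar S-I_p\|^{-d}$, which on the scale of the fluctuations behaves as
$e^{-gu/2}$. A local limit theorem in $d\asymp p$ dimensions is not readily
available, and our proof does not use one. Instead we move the eigenvalues
along a line, and rotate the eigenvectors so that the matrix remains a
core. The change in density is then the integral of a divergence, as in the
flow argument of \citet{moser}, and this divergence can be computed to the
accuracy required.

The same flow shows how $u(\hat C)$ is related to $u(\bar S)$ when both are
computed from one sample.

\begin{proposition}
\label{prop:couple}
Under the conditions of Theorem \ref{thm:eigen},
$u(\hat C)+g/2-u(\bar S)\stackrel{p}{\rightarrow}0$.
\end{proposition}

\subsection{The whole matrix, and the volume of the set of cores}
A core is the analogue for separable covariances of a correlation matrix.
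The correlation matrix $R$ of a Wishart matrix with diagonal covariance has
density exactly proportional to $|R|^{(n-p-1)/2}$, a family that is widely
used as a prior distribution \citep{lkj}. For cores there is the additional
factor in Corollary \ref{cor:exact}, but it is asymptotically constant.

\begin{theorem}
\label{thm:matrix}
Let $\Sigma=I_p$ and $n\geq p+1$, and let $p\rightarrow\infty$ with $g$
bounded. Then the total variation distance between the law of $\hat C$ and
the law on core matrices with density proportional to $|C|^{(n-p-1)/2}$
converges to zero. Furthermore,
\[
\int|C|^{(n-p-1)/2}\,dC=(1+o(1))\,e^{p/(4n)}/c_n .
\]
In particular, for $n=p+1$ the sample core is asymptotically uniform, and
the set of cores has volume $(1+o(1))\,e^{1/4}/c_{p+1}$.
\end{theorem}

For $p_1=p_2$, the diagonal cores are a rescaled copy of the doubly
stochastic matrices. The last statement is thus a matrix counterpart of the
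formula of \citet{canfield} for the volume of the Birkhoff polytope.
Volumes of other affine sections of the positive semidefinite cone have
been approximated by \citet{dogan}, using a maximum entropy method.

\section{Testing and shrinkage}

\subsection{Tests of separability}
The statistic $u(\hat C)$ is equivalent to the elliptical test statistic of
\citet{masak}. Proposition \ref{prop:couple} gives its null distribution,
and also its local power.

\begin{corollary}
\label{cor:john}
Let $\Sigma$ be separable and assume (\ref{eqn:regime}). Then
$u(\hat C)+g/2\stackrel{d}{\rightarrow}N(0,1)$. For any fixed $z$, the test
that rejects when $u(\hat C)+g/2>z$ and the oracle test that rejects when
$u(\bar S)>z$ agree with probability tending to one, under the null
distribution and under every sequence of alternatives contiguous to it.
\end{corollary}

If the term $g/2$ is omitted, a test with nominal level $0.05$ has
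asymptotic size below $0.005$. An example of a contiguous alternative, for
$p/n\rightarrow y\in(0,\infty)$, is the covariance
$\Sigma^{1/2}(I+\theta vv^\top)\Sigma^{1/2}$ with $v$ uniform on the sphere
and $0<\theta<\sqrt y$ \citep{omh}.

We next consider general linear spectral statistics. Let $F_y$ be the
Marchenko--Pastur law with ratio $y$, including its atom at zero when
$y>1$. Define coefficients $f_k$ by
$f(1+y+2\sqrt y\cos\omega)=\sum_{k\geq0}f_k\cos k\omega$.

\begin{corollary}
\label{cor:lss}
Let $\Sigma$ be separable, $p\rightarrow\infty$,
$p/n\rightarrow y\in(0,\infty)$ and $g\rightarrow g_0<\infty$. Let $f$ be
real and analytic near $[(1-\sqrt y)^2\,1\{y<1\},(1+\sqrt y)^2]$. Then
\[
\tr f(\hat C)-p\int f\,dF_{p/n}\ \stackrel{d}{\rightarrow}\
N\Big(\frac12\sum_{k\geq1}f_{2k}-\frac{g_0f_2}{2},\ \
\frac12\sum_{k\geq2}kf_k^2\Big).
\]
\end{corollary}

There are two changes from the limit for a Wishart matrix. The term $k=1$
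is missing from the variance, because the trace is fixed, and the mean is
displaced by $-g_0f_2/2$. The choice $f(x)=-\log(1+x)$ gives the limit of
the extended likelihood ratio statistic, which was left open by
\citet{sung}. For $y<1$, the choice $f(x)=-\log x$ gives that of the
likelihood ratio statistic:
\[
-\log|\hat C|-p-(n-p)\log(1-\tfrac pn)\stackrel{d}{\rightarrow}
N\big(-\tfrac12\log(1-y)-\tfrac12g_0y,\ -2\log(1-y)-2y\big).
\]

\subsection{The empirical Bayes weight}
The core shrinkage estimator is $(1-w)S+w\hat K$, with $w=s/(n+s)$ and
$s=\nu-p-1$. The value of $\nu$ is chosen to maximize
\[
L(\nu)\propto\frac{\Gamma_p((\nu+n)/2)}{\Gamma_p(\nu/2)}\,s^{-np/2}\,
|I_p+n\hat C/s|^{-(\nu+n)/2}.
\]
\citet{hmz} found by simulation that this procedure overestimates $w$, and
attributed this to $\hat K$ having been fitted to the data. Under
separability the effect can now be quantified. We regard $L$ as a function
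of $w$, extended by continuity to $w=1$.

\begin{corollary}
\label{cor:eb}
Let $\Sigma$ be separable and assume (\ref{eqn:regime}). The probability
that $w=1$ is a local maximizer of $L$ is $\Pr(N(0,1)\leq g/2)+o(1)$, and
so is eventually at least $0.84$. If $\hat C$ is replaced by $\bar S$, this
probability converges to $1/2$.
\end{corollary}

\section{Discussion}
Under separability and (\ref{eqn:regime}), a question about the spectrum of
the sample core reduces to a question about a fixed-trace Wishart matrix
and a single weight $e^{-gu/2}$. Our asymptotic results do not cover a core
that is far from the identity. Proposition \ref{prop:exact} remains valid
there, but the eigenvectors are no longer uniformly distributed, and the
flow would have to account for their distribution. Such an extension would
be needed for risk comparisons over the whole parameter space.

We also do not claim that the lower bound on $n$ in (\ref{eqn:regime}) is
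sharp. It is the point below which our first-order estimates along the flow
cease to suffice. Smaller samples, unbounded aspect ratios and arrays with
more than two index sets are not treated here.

\appendix

\section*{Proofs}
We write $Y$ for the $p\times n$ matrix with columns $y_1,\ldots,y_n$, and
$[A,B]=AB-BA$.

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Let $\mathcal M$ be the set of $p\times n$ matrices $Z$ for which
$C=ZZ^\top/n$ is a core with $J(C)>0$. The gradient of
$Z\mapsto\ip{T}{C}$ is $2TZ/n$. By (\ref{eqn:gram}), the Gram determinant
of these gradients over an orthonormal basis of $\cT\oplus\mathbb RI$ is a
constant multiple of $J(C)$. Thus $\mathcal M$ is a manifold with normal
space $\{TZ:T\in\cT\oplus\mathbb RI\}$. The matrix $\bar S$ is distributed
as $ZZ^\top/n$ with $Z$ uniform on the sphere $\|Z\|^2=np$. By the coarea
formula, $Q$ is therefore a multiple of the image of $J^{-1/2}\sigma$,
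where $\sigma$ is surface measure on $\mathcal M$.

If $C=ZZ^\top/n$ is a core with $J(C)=0$, then $TZ=0$ for some nonzero
$T\in\cT$. The likelihood is then constant along $e^{tT}$, and the MLE is
not unique. If $J(C)>0$, then $I$ is a nondegenerate stationary point, and
it is the unique MLE by geodesic convexity \citep{wiesel}. Hence
$(K,Z)\mapsto Y=K^{1/2}Z$ is a bijection onto the set of data matrices with
a unique MLE, and this set has full measure.

Differentiating this map gives
\[
K^{-1/2}\dot Y=\dot Z+TZ/2+\Omega Z,\qquad T=K^{-1/2}\dot KK^{-1/2},
\]
where $\Omega=I\otimes\omega_1+\omega_2\otimes I$ is skew-symmetric. Both
$\dot Z$ and $\Omega Z$ are tangent to $\mathcal M$, while $TZ$ is normal
to it. So Lebesgue measure $dY$ is a constant multiple of
$|K|^{n/2}J^{1/2}\,dK\,\sigma(dZ)$. Multiplying by the normal density of
$Y$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
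Write $K=B\otimes A$. Let $dA$ be the invariant measure on positive
definite matrices, and $d_0B$ the invariant measure on such matrices modulo
scale, normalized at $I$ by Lebesgue measure on symmetric and on traceless
symmetric matrices. Then $dK=p_2^{(d_1+1)/2}p_1^{d_2/2}\,dA\,d_0B$. For
$B=I+b$ we have $\tr(KC)=p_2\tr(AM)$ with $M=M(C,b)$. The conditional law
of $A$ is therefore the stated Wishart law, and
\[
\int|A|^{np_2/2}e^{-np_2\tr(AM)/2}\,dA=|M|^{-np_2/2}/\kappa_{p_1}(np_2).
\]
Integrating the scale out of a Wishart density shows that
\[
|B|^{np_1/2}(\tr B/p_2)^{-np/2}\,d_0B
=\frac{\kappa_1(np)}{\sqrt{p_2}\,\kappa_{p_2}(np_1)}\,\cB(db).
\]
This proves the first two statements.

For $n\geq p$ we find the constant by changing variables in $S$ directly.
We have $K^{-1/2}\dot SK^{-1/2}=\dot C+(TC+CT)/2+[\Omega,C]$, in which the
first and last terms are tangent to the cores. By (\ref{eqn:gram}),
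$dS=|K|^{(p+1)/2}J(C)\,dK\,dC$. The density of $S$ is
$\kappa_p(n)|S|^{(n-p-1)/2}e^{-n\tr S/2}$, and the two displays now give
$c_n$.
\end{proof}

For the remaining proofs we take $\Sigma=I_p$, assume (\ref{eqn:regime}),
and set
\[
\epsilon=n^{-1/2}\log p .
\]
The symbol $\lesssim$ hides constants that depend only on the bound on $g$.
Note that $p_1\asymp p_2\asymp\sqrt p$, that $d=(g/2+o(1))p$, and that
$\|T\|_\op\lesssim p^{-1/4}\|T\|$ for $T\in\cT$. Besides the usual bounds
on the extreme singular values of a Gaussian matrix \citep{vershynin}, we
use three known results.
\begin{enumerate}
\item[(F1)] If $g$ is bounded and $n$ exceeds a large multiple of
$(\log p)^2$, then with probability at least $1-e^{-c\sqrt p}$ both factors
of $\hat K$, suitably scaled, are within $O(\epsilon)$ of the identity in
operator norm \citep{forw}.
\item[(F2)] Let $G_1,\ldots,G_N$ be independent $k\times l$ standard
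Gaussian matrices. With probability at least $1-e^{-c(k+l)}$, we have
$\|\sum_iG_iaG_i^\top\|\lesssim\sqrt N(k+l)\|a\|$ for all traceless $a$.
This is due to \citet{pisier}, and is proved in this form in an appendix of
\citet{forw}.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector deviates
from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. For
a function of a uniformly distributed element of $SO(p)$, the bound is
$2e^{-cpt^2}$ \citep{meckes}. Functions that are Lipschitz on a subset will
be extended without changing the constant.
\end{enumerate}
By (F2), $\|\Phi_S\|_\op\lesssim n^{-1/2}$. Together with
$\|\sum_iY_iY_i^\top\|_\op\lesssim np_2$, (F2) also shows that the form
$\ip{S}{b\otimes a}/\sqrt p$ is bounded on all pairs of symmetric matrices.
By (F1), $\ip{\hat C}{b\otimes a}=\ip{S}{b'\otimes a'}$ with
$\|a'-a\|\lesssim\epsilon\|a\|$ and $\|b'-b\|\lesssim\epsilon\|b\|$. Thus,
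with probability at least $1-e^{-c\sqrt p}$,
\begin{equation}
\label{eqn:basic}
\|\hat b\|_\op\lesssim\epsilon,\qquad
\|\Phi_{\hat C}\|_\op\lesssim\epsilon,\qquad
\|\hat C-S\|_\op+\|\bar S-S\|_\op\lesssim\epsilon\|S\|_\op .
\end{equation}

To treat all sample sizes together, we rescale. For a positive semidefinite
$C$ of rank $m$ and trace $p$, define $X=X(C)$ and two constants by
\[
\begin{array}{llll}
X=C/\beta, & \beta=p/n, & \rho=n/p, & \text{if } n\leq p/2,\\[2pt]
X=(C-I)/\beta, & \beta=\sqrt{p/n}, & \rho=1, & \text{if } n>p/2 .
\end{array}
\]
In both cases $\beta^2\rho=p/n$, $m\asymp\rho p$ and
$\rho\sqrt p\gtrsim(\log p)^4$. Let $\zeta=p^{-1/4}(\log p)^{3/2}$, so that
$\zeta=o(\sqrt\rho)$.

\begin{lemma}
\label{lem:reg}
There is a set of values of $X_0=X(\bar S)$, with probability tending to
one, on which the following hold uniformly over all $X=X(C)$ with
$\|X-X_0\|_\op\leq\zeta$ and all $T\in\cT$ with $\|T\|=1$:
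\begin{enumerate}
\item $\|X\|_\op\lesssim1$ and $\|X\|^2\lesssim\rho p$. If $\rho<1$, the
nonzero eigenvalues of $X$ are $1+O(\sqrt\rho)$ and bounded away from zero.
\item $\|[T,X]\|^2=(2+o(1))\rho$ and $\|TX\|^2\lesssim\rho$.
\item $\|XTX\|\lesssim\rho$.
\item $\|\mu(X^k)\|=o(\rho\sqrt p)$ for $k=2,3$.
\item $\|\Phi_C\|_\op=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from the singular value bounds. We prove each of the other
items for $X_0$ and then perturb, noting that
$\|X-X_0\|\lesssim\zeta\sqrt{\rho p}$.

Condition on the eigenvalues, so that $X_0=U\Lambda U^\top$ with $U$
uniform on $SO(p)$. If $N$ is the traceless part of a power of $X_0$, then
\begin{equation}
\label{eqn:moment}
\Exp{N_{ij}N_{kl}}=\frac{\|N\|^2}{(p+2)(p-1)}
\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2p\delta_{ij}\delta_{kl}\Big).
\end{equation}
By (\ref{eqn:john}), the traceless part of $X_0$ has squared norm
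$(1+o(1))\rho p$. So $\Exp{\|[T,X_0]\|^2}=(2+o(1))\rho$ and
$\Exp{\|TX_0\|^2}\lesssim\rho$. Both norms are $O(p^{-1/4})$-Lipschitz in
$U$. By (F3), they deviate from their means by more than $\sqrt\rho/\log p$
with probability at most $2e^{-cp(\log p)^2}$. A union bound over a
$1/4$-net of the unit sphere of $\cT$, which has at most $9^d$ points,
controls the two quadratic forms uniformly. Replacing $X_0$ by $X$ changes
each norm by at most $2\zeta$, which proves item 2.

Item 3 is trivial if $\rho=1$. Otherwise
$\|X_0TX_0\|\lesssim\|Y^\top TY\|/p$. For $T=I\otimes a$ we have
$Y^\top TY=\sum_{j=1}^{p_2}G_j^\top aG_j$, where $G_j$ collects the $j$th
columns of $Y_1,\ldots,Y_n$. By (F2), this has norm
$\lesssim(p_1+n)\sqrt{p_2}\,\|a\|\lesssim n\|T\|$. The case $T=b\otimes I$
is the same. The perturbation adds $O(\zeta\sqrt\rho+\zeta^2)$.

By (\ref{eqn:moment}), $\Exp{\|\mu(X_0^k)\|^2}\lesssim\rho=o(\rho^2p)$.
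Moreover, $\ip{T}{X^k-X_0^k}$ is a sum of terms $\ip{X^iTX_0^j}{X-X_0}$
with $i+j\geq1$, and each is $O(\zeta\rho\sqrt p)$ by item 2. This proves
item 4. Item 5 follows from $\|\Phi_{\bar S}\|_\op\lesssim n^{-1/2}$ and
$\|\Phi_C-\Phi_{\bar S}\|\lesssim\beta\zeta\sqrt\rho=o(1)$.
\end{proof}

Items 1 and 2 imply that
\begin{equation}
\label{eqn:local}
\|NX\|\lesssim\sqrt\rho\,\|N\|\quad\text{for $N=I\otimes a$ or $N=b\otimes I$,
with $a,b$ arbitrary}.
\end{equation}
To see this, replace $N$ by $(N^\top N)^{1/2}$ and split off its trace.

We need two identities for an orthonormal basis $T_1,\ldots,T_d$ of $\cT$,
chosen so that each element has the form $I\otimes a$ or $b\otimes I$. An
orthonormal basis $(E_\alpha)$ of the traceless symmetric $k\times k$
matrices satisfies
$\sum_\alpha E_\alpha NE_\alpha=\{(\tr N)I+N^\top\}/2-N/k$. Applying this
to each Kronecker factor gives $\sum_\alpha T_\alpha^2=(d/p)I$ and, for
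symmetric $N$,
\begin{equation}
\label{eqn:twirl}
\Big\|\sum_\alpha T_\alpha NT_\alpha-\frac{g\tr N}{2p}I\Big\|
\lesssim\|\mu(N)\|+p^{-1/2}\|N\| .
\end{equation}
The first identity gives $\sum_\alpha\|T_\alpha N\|^2\lesssim\|N\|^2$ for
every $N$.

\begin{proof}[Proof of Theorem \ref{thm:eigen}]
Let $x(C)\in\mathbb R^m$ list the $m$ largest eigenvalues of $X(C)$ in
order. It lies in a fixed hyperplane, on which
$u=|x|^2/(2\rho)+\text{const}$. Let $\cW$ be the law of $x(\bar S)$. We
must compare the law of $x(\hat C)$ to the normalization of
$e^{-gu/2}\cW$.

\medskip\noindent\emph{Step 1: The reference law.}
Let $\mathcal E$ be the event that $\|Y\|^2\geq np/2$ and
$\|Y\|_\op\leq c_1(\sqrt n+\sqrt p)$, with $c_1$ so large that
$\Pr(\mathcal E^c)\leq e^{-gp}$ for large $p$. By the Hoffman--Wielandt
inequality, $x(\bar S)$ is an $O(p^{-1/2})$-Lipschitz function of $Y$ on
$\mathcal E$. Let $x_*$ be the mean of a Lipschitz extension with values in
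the hyperplane. By (F3), $|x-x_*|^2=O_P(\rho)$ and
$\max_j|x_j-x_{*j}|=o_P(p^{-1/2}\log p)$. Now
\[
u(x)=u(x_*)+\ip{\nabla u(x_*)}{x-x_*}+|x-x_*|^2/(2\rho),
\]
where the gradient is taken within the hyperplane. It has norm $O(\sqrt p)$
by item 1 of the lemma and the bound on $|x-x_*|$. The linear term is
therefore sub-Gaussian on $\mathcal E$ with a bounded constant. The last
term is nonnegative and $O_P(1)$, and so $u(x_*)=O(1)$ by (\ref{eqn:john}).
Off $\mathcal E$ we have $u\geq-(p+1)/2$. It follows that
\begin{equation}
\label{eqn:ui}
\int e^{-gu}\,d\cW\lesssim1,\qquad \int e^{-gu/2}\,d\cW\gtrsim1 .
\end{equation}

Let $\cX$ be the convex set of possible values of $x$ with
$\max_j|x_j-x_{*j}|<c_0m^{-1/2}\log p$. Let $\cG$ be the set of pairs
$(C,b)$ such that $x(C)\in\cX$, $\|b\|_\op<c_0\epsilon$,
$\|\Phi_C\|_\op<c_0\epsilon$, and $\|X(C)-X_0\|_\op<\zeta/2$ for some $X_0$
in the set of Lemma \ref{lem:reg}. By (\ref{eqn:basic}),
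$\|X(\hat C)-X(\bar S)\|_\op\lesssim m^{-1/2}\log p=o(\zeta)$. So for a
large constant $c_0$ we have $\cW(\cX)\rightarrow1$ and
$\Pr((\hat C,\hat b)\in\cG)\rightarrow1$.

\medskip\noindent\emph{Step 2: The flow.}
Write $X=U\Lambda U^\top$, where $U\in SO(p)$ and the diagonal matrix
$\Lambda$ is determined by $x$. Define an operator $\Gamma$ on $\cT$ by
\[
\ip{T}{\Gamma T'}=\ip{[T,X]}{[T',X]} .
\]
For $T\in\cT$, let $v_T$ be the vector field $\dot U=[T,X]U$ on $SO(p)$.
It is the gradient of $U\mapsto\ip{T}{X}$, and the derivative of $\mu(X)$
along it is $\Gamma T$. Thus $U\mapsto\mu(X)$ is a submersion wherever
$\Gamma$ is invertible, and there $Q$ is the image of
$\cW(dx)\,\delta(\mu(X))\,dU$. By Corollary \ref{cor:exact}, the measure
$\Pr(x(\hat C)\in\cdot\,,(\hat C,\hat b)\in\cG)$ has $\cW$-density
\[
f_0(x)=\text{const}\times\iint1_\cG\,h\;\delta(\mu(X))\,dU\,\cB(db).
\]
Define $f_1$ in the same way, with $\cG$ replaced by the larger set on
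which $\Gamma$ is invertible and $J>0$. Then
$\int f_0\,d\cW\rightarrow1$ and $\int f_1\,d\cW\leq1$.

Fix $x,x'\in\cX$, and let $\ell=|x'-x|\lesssim\log p$. Move the eigenvalues
along $x+t(x'-x)$ for $0\leq t\leq1$, and let $D=U\dot\Lambda U^\top$. Then
$D$ commutes with $X$, $\tr D=0$ and $\|D\|=\ell$. At the same time, move
$U$ according to
\[
\dot U=-v_\theta,\qquad\theta=\Gamma^{-1}\mu(D).
\]
Then $\dot X=D-[[\theta,X],X]$, and $\mu(X)$ remains constant.

Start from a core with $(C,b)\in\cG$, and hold $b$ fixed. As long as
Lemma \ref{lem:reg} applies,
\begin{equation}
\label{eqn:gamma}
\|\Gamma^{-1}-I/(2\rho)\|_\op=o(1/\rho),\qquad
\ip{X}{D}=\rho\dot u,\qquad|\dot u|\lesssim\sqrt p\,\ell .
\end{equation}
If $\rho<1$, then $D=XD'X$ for a matrix $D'$ that commutes with $X$ and has
$\|D'\|\lesssim\ell$. Item 3 then gives
\begin{equation}
\label{eqn:theta}
\|\mu(D)\|+\|\mu(XD)\|\lesssim\rho\ell,\qquad
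\|\theta\|\lesssim\ell,\qquad\|\dot X\|\lesssim\ell,
\end{equation}
and these bounds are immediate if $\rho=1$. Furthermore,
$\|\dot X\|_\op\lesssim m^{-1/2}\log p+p^{-1/4}\ell=o(\zeta)$. So the flow
exists up to time one, and the lemma applies throughout.

\medskip\noindent\emph{Step 3: The divergence.}
We claim that along such a path
\begin{equation}
\label{eqn:div}
\operatorname{div}v_\theta=g\dot u/2+o(\sqrt p)\,\ell .
\end{equation}
Write $v_\theta=\sum_\alpha\theta_\alpha v_{T_\alpha}$. The function
$U\mapsto\ip{T_\alpha}{X}$ is a matrix coefficient of the irreducible
representation of $SO(p)$ on traceless symmetric matrices, and so is an
eigenfunction of the Laplacian. Hence $\operatorname{div}v_{T_\alpha}=0$ at
a core. Differentiating $\theta=\Gamma^{-1}\mu(D)$ along each
$v_{T_\alpha}$ gives
\[
\operatorname{div}v_\theta=\ip{\Gamma^{-1}}{P-R},
\]
where, with $X_\alpha=[[T_\alpha,X],X]$,
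\[
P_{\alpha\gamma}=\ip{[T_\alpha,X]}{[T_\gamma,D]},\qquad
R_{\alpha\gamma}=\ip{X_\alpha}{[T_\gamma,[\theta,X]]+[\theta,[T_\gamma,X]]}.
\]
By (\ref{eqn:gamma}), it suffices to prove that
\[
\tr P=g\rho\dot u+o(\rho\sqrt p)\ell,\qquad
\tr R=o(\rho\sqrt p)\ell,\qquad
\|P\|_*+\|R\|_*\lesssim\rho\sqrt p\,\ell,
\]
where $\|\cdot\|_*$ is the nuclear norm.

We begin with the traces. Expanding the commutators,
\begin{equation}
\label{eqn:P}
P_{\alpha\gamma}=2\tr(T_\alpha T_\gamma XD)-2\tr(T_\alpha XT_\gamma D).
\end{equation}
Since $\mu(X)=0$ and $\tr D=0$, (\ref{eqn:twirl}) gives
$\tr P=2(d/p)\rho\dot u+O(\sqrt\rho\,\ell)$, as required. The trace of $R$
is a fixed linear combination of terms
\[
\tr\Big(\sum_\alpha T_\alpha X^iT_\alpha\;X^j\theta X^k\Big),\qquad i+j+k=3 .
\]
For $i=0$ such a term equals $(d/p)\ip{\theta}{X^3}$. For $i\geq1$,
(\ref{eqn:twirl}) bounds it by a multiple of
$|\ip{\theta}{X^{3-i}}|+(\|\mu(X^i)\|+\sqrt\rho)\ell$. All of these are
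$o(\rho\sqrt p)\ell$, by item 4 and because $\mu(I)=\mu(X)=0$.

For the nuclear norms, recall that a matrix with entries
$\ip{F_\alpha}{G_\gamma}$ has nuclear norm at most
$(\sum\|F_\alpha\|^2)^{1/2}(\sum\|G_\gamma\|^2)^{1/2}$. Split the first
term of (\ref{eqn:P}) into four blocks according to the types of $T_\alpha$
and $T_\gamma$. If both have the form $I\otimes a$, then $XD$ may be
replaced by its projection $N$ onto matrices of that form. By
(\ref{eqn:gamma}) and (\ref{eqn:theta}),
\[
\|N\|\leq|\tr(XD)|/\sqrt p+\|\mu(XD)\|\lesssim\rho\ell .
\]
Taking $F_\alpha=T_\alpha$ and $G_\gamma=T_\gamma N$ bounds this block by
$O(\rho\sqrt p\,\ell)$, and the other diagonal block is the same. The
off-diagonal blocks are $2\Phi_{XD}$ and its transpose, with nuclear norm
$\lesssim\sqrt{d/p}\,\ell\lesssim\rho\sqrt p\,\ell$. For the second term of
(\ref{eqn:P}), take $F_\alpha=XT_\alpha X$ and $G_\gamma=T_\gamma XD'$ if
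$\rho<1$, and $F_\alpha=XT_\alpha$ and $G_\gamma=T_\gamma D$ if $\rho=1$.
The resulting bound is again $O(\rho\sqrt p\,\ell)$.

For $R$, item 2 gives $\sum\|X_\alpha\|^2\lesssim\rho p$. The sums over
$\gamma$ of $\|[T_\gamma,[\theta,X]]\|^2$ and $\|\theta XT_\gamma\|^2$ are
$\lesssim\|\theta X\|^2\lesssim\rho\ell^2$. Up to transposition, the only
other term is $\theta T_\gamma X$. Let $\theta'$ be either of the two
Kronecker components of $\theta$. If $T_\gamma$ is of the other type, then
$\theta'T_\gamma X=T_\gamma\theta'X$. If it is of the same type, then
$\|\theta'T_\gamma X\|^2\lesssim\rho\|\theta'T_\gamma\|^2$ by
(\ref{eqn:local}). In both cases the sum over $\gamma$ is $O(\rho\ell^2)$.
Hence $\|R\|_*\lesssim\rho\sqrt p\,\ell$, and (\ref{eqn:div}) is proved.

\medskip\noindent\emph{Step 4: The factor $h$.}
We claim that $\frac{d}{dt}\log h=o(\sqrt p)\ell$. Write $\Phi=\Phi_C$. By
item 5,
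\[
\Big|\frac{d}{dt}\log J\Big|\lesssim\|\Phi\|\,\|\dot\Phi\|
\lesssim\sqrt{p/n}\cdot\beta\ell/\sqrt p\lesssim p^{1/4}\ell .
\]
If $\rho<1$ and $N$ is symmetric, then
\begin{equation}
\label{eqn:pair}
|\ip{\dot X}{N}|=|\ip{D'}{XNX}-\ip{[\theta,X]}{[N,X]}|\lesssim\ell\,\|NX\| .
\end{equation}
Together with (\ref{eqn:local}), this gives
$|\ip{\dot X}{b\otimes a}|\lesssim\ell\epsilon\sqrt\rho\,p^{1/4}\|a\|$. For
$\rho=1$ the same bound follows from the Cauchy--Schwarz inequality.
Consequently
\begin{equation}
\label{eqn:phib}
\|\dot\Phi b\|\lesssim\epsilon\,p^{1/4}\ell/\sqrt n,\qquad
\|\Phi b\|\lesssim\epsilon^2p^{1/4}\lesssim\epsilon .
\end{equation}
The second bound holds at $t=0$ by the definition of $\cG$, and persists by
the first. Since $\dot\Phi b$ has trace zero,
\[
np_2\Big|\frac{d}{dt}\log|M|\Big|
\lesssim np_2\,|\ip{M^{-1}-I}{\dot\Phi b}|
\lesssim\frac pn(\log p)^3\ell=o(\sqrt p)\,\ell .
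\]

\medskip\noindent\emph{Step 5: Conclusion.}
The time-one map of the flow is injective and preserves $\mu(X)$. Its
Jacobian with respect to $dU$ is
$\exp(-\int_0^1\operatorname{div}v_\theta\,dt)$, and so it multiplies the
measure $\delta(\mu(X))\,dU$ by the same factor. By Steps 3 and 4, there is
a sequence $\eta\rightarrow0$ such that
\[
f_1(x')\,e^{gu(x')/2}\geq f_0(x)\,e^{gu(x)/2}\,e^{-\eta\sqrt p\,|x-x'|}
\qquad\text{for all }x,x'\in\cX .
\]
Define
\[
\psi(x')=\sup_{x\in\cX}\{\log f_0(x)+gu(x)/2-\eta\sqrt p\,|x-x'|\}.
\]
This function is finite and $\eta\sqrt p$-Lipschitz, and
$f_0\leq e^{\psi-gu/2}\leq f_1$ on $\cX$. Because
$\int f_0\,d\cW\rightarrow1$ and $\int f_1\,d\cW\leq1$, the law of
$x(\hat C)$ is within $o(1)$ of $1_\cX e^{\psi-gu/2}\cW$ in total
variation.

On $\mathcal E$, the variable $\psi(x(\bar S))$ is an $O(\eta)$-Lipschitz
function of $Y$. The oscillation of $\psi$ over $\cX$ is
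$O(\sqrt p\log p)$, so $\mathcal E^c$ contributes negligibly to its
exponential moments on $\cX$. By (F3), there are constants $\psi_*$ such
that $1_\cX e^{\psi-\psi_*}\rightarrow1$ in $L^2(\cW)$. By (\ref{eqn:ui})
and the Cauchy--Schwarz inequality, the normalizations of
$1_\cX e^{\psi-gu/2}\cW$ and $e^{-gu/2}\cW$ are therefore within $o(1)$ of
each other.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:couple}]
By Theorem \ref{thm:eigen}, (\ref{eqn:john}) and (\ref{eqn:ui}), we have
$u(\hat C)+g/2\stackrel{d}{\rightarrow}N(0,1)$. So
$V=u(\bar S)-u(\hat C)$ is tight. In the coordinates of Corollary
\ref{cor:exact},
\[
V=\frac{np}{2}\Big\{\frac{\tr(KCKC)}{(\tr KC)^2}-\frac{\tr C^2}{(\tr C)^2}\Big\},
\qquad K=(I+b)\otimes M^{-1/2}WM^{-1/2}.
\]
Add to $\cG$ the condition $\|W-I\|_\op<\epsilon$, whose probability tends
to one, and hold both $b$ and $W$ fixed along the flow. By
(\ref{eqn:phib}), we have $\|K-I\|_\op\lesssim\epsilon$ and
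$\dot K=(I+b)\otimes\dot A$ with
$\|I\otimes\dot A\|\lesssim\epsilon\sqrt{p/n}\,\ell$.

Suppose $\rho<1$, so that $C$ may be replaced by $X$ in the formula for
$V$. Then $\|\dot KX\|\lesssim\epsilon\ell$ by (\ref{eqn:local}), and
$\tr KX=n(1+O(\epsilon))$. Using (\ref{eqn:pair}), $\tr\dot X=0$ and
$\operatorname{rank}X=n$, we find that the derivatives of $\tr KX$ and of
$\tr(KXKX)-\tr X^2$ are $O(\epsilon\sqrt n\,\ell)$. That of $\tr X^2$ is
$O(\sqrt n\,\ell)$. Hence $|\dot V|\lesssim(p/n)\,\ell\log p$. If $\rho=1$,
then $\tr KC=p(1+O(\epsilon))$, and the three corresponding derivatives for
$C$ are $O(\epsilon\sqrt p\,\beta\ell)$, $O(\epsilon\sqrt p\,\beta\ell)$
and $O(\sqrt p\,\beta\ell)$. Hence $|\dot V|\lesssim\ell\log p$. In both
cases $\dot V=o(\sqrt p)\ell$.

Let $\varphi$ be a bounded Lipschitz function, and reweight the sampling
distribution by $e^{\varphi(V)}$. The event $\cG$ still has probability
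tending to one, and Step 4 holds with $he^{\varphi(V)}$ in place of $h$. So
Step 5 shows that the reweighting changes the law of $x(\hat C)$ by $o(1)$.
As $\varphi$ is arbitrary, $V$ and $u(\hat C)$ are independent in any joint
subsequential limit along which $g\rightarrow g_0$. In this limit
$u(\hat C)$ is $N(-g_0/2,1)$ and $u(\hat C)+V$ is $N(0,1)$. Comparing
characteristic functions gives $V=g_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Let $\bar Q$ be $Q$ normalized to be a probability measure, and let
$r=c_n\int|C|^{(n-p-1)/2}dC$. By Corollary \ref{cor:exact},
$(\hat C,\hat b)$ has density $rh$ with respect to $\bar Q\times\cB$.

We have $\Exp{\|\Phi_S\|^2}=2d_1d_2/(np)=p/(2n)+o(1)$, and $\|\Phi_S\|$ is
an $O((np)^{-1/2})$-Lipschitz function of $Y$ on $\mathcal E$. Also,
$\|\Phi_{\hat C}-\Phi_S\|\leq\|\hat C-S\|_\op$. By (\ref{eqn:basic}) and
(F3), if $\eta\rightarrow0$ slowly enough and $c_0$ is large, then the sets
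\[
\mathcal A=\big\{\|\Phi_C\|_\op\leq\eta,\ \big|\|\Phi_C\|^2-p/(2n)\big|\leq\eta\big\},
\qquad \mathcal D=\{\|b\|_\op\leq c_0\epsilon\}
\]
satisfy
$\Pr(\hat C\in\mathcal A,\hat b\in\mathcal D)\geq1-e^{-c\sqrt p}$. We also
have $\cB(\mathcal D)\rightarrow1$.

On $\mathcal A\times\mathcal D$, the matrix $\Phi_Cb$ is traceless with
norm $o(1)$. So, uniformly,
\[
\log h=-(1+o(1))\|\Phi_C\|^2+(1+o(1))\,q,\qquad q=np_1\|\Phi_Cb\|^2/4 .
\]
Under $\cB$ we may write $b=W/\tau-I$, where $W=GG^\top/(np_1)$ for a
standard Gaussian matrix $G$, and $\tau=\tr W/p_2$ is independent of $b$
and converges to one. The variable $\tau\sqrt q$ has second moment exactly
$\|\Phi_C\|^2/2$. It is an $O(\eta)$-Lipschitz function of $G$ on the event
$\|W\|_\op\leq2$, whose complement has exponentially small probability. By
(F3), $q-\|\Phi_C\|^2/2\rightarrow0$ in probability. That event contains
$\{b\in\mathcal D,\ 1/2\leq\tau\leq3/2\}$, so (F3) and the independence of
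$\tau$ also show that $\int_{\mathcal D}e^{3q}\,d\cB$ is bounded. Therefore
$\int_{\mathcal D}h\,d\cB=e^{-p/(4n)}(1+o(1))$ uniformly on $\mathcal A$,
and
\begin{equation}
\label{eqn:ratio}
\Pr(\hat C\in E,\ \hat b\in\mathcal D)=(1+o(1))\,r\,e^{-p/(4n)}\,\bar Q(E)
\end{equation}
uniformly over $E\subset\mathcal A$. Both assertions of the theorem follow
from this once we show that $\bar Q(\mathcal A)\rightarrow1$.

Let $N(C)=\max(\|\Phi_C\|,4\|\Phi_C\|_\op)$. This convex function is at
most $1$ on $\mathcal A$, and at most $4\sqrt p$ on all cores. Since
$\tr M=p_1$, we have $|M|\leq1$, so that $h\geq J\geq e^{-8}$ on
$\{N\leq2\}$. By (\ref{eqn:ratio}), $r\bar Q(\mathcal A)\gtrsim1$. Hence
\[
\bar Q(\{N\leq2\}\setminus\mathcal A)\leq e^8\Pr(\hat C\notin\mathcal A)/r
\lesssim e^{-c\sqrt p}\,\bar Q(\mathcal A).
\]
For $n\geq p+1$ the measure $\bar Q$ is log-concave, and so
$H(s)=\bar Q(N\leq s)$ is a log-concave function of $s$ \citep{prekopa}.
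The last display gives $H(2)/H(1)\leq1+O(e^{-c\sqrt p})$. Thus
\[
1=H(4\sqrt p)\leq H(1)\{H(2)/H(1)\}^{4\sqrt p}=(1+o(1))H(1)
=(1+o(1))\,\bar Q(\mathcal A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:john}]
By Proposition \ref{prop:couple} and (\ref{eqn:john}), the limit is
$N(0,1)$, and the null probability that the two tests disagree converges to
zero. By the definition of contiguity, the same is true under the
alternatives.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lss}]
For functions of the stated kind, the variables
$\tr f(S)-p\int f\,dF_{p/n}$ are jointly asymptotically normal
\citep{bs,lytova}. In terms of the cosine coefficients, the limiting mean
is $\frac12\sum_{k\geq1}f_{2k}$, and the limiting covariance for two
functions $f$ and $\tilde f$ is $\frac12\sum_{k\geq1}kf_k\tilde f_k$.

A Taylor expansion shows that $\tr f(\bar S)$ differs from $\tr f(S)$ by a
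constant multiple of $\tr S-p$, plus $o_P(1)$. Since $\bar S$ is
independent of $\tr S$, this removes the term $k=1$ from the covariance and
leaves the mean unchanged. For $\tilde f(x)=(x-1)^2$, we have
$\tilde f_2=2y$ and $\tilde f_k=0$ for $k>2$. So the limiting covariance of
$\tr f(\bar S)$ and $u(\bar S)$ is $f_2$. The weight $e^{-gu/2}$ is
uniformly integrable by (\ref{eqn:ui}). Reweighting by it therefore adds
$-g_0f_2/2$ to the limiting mean and preserves the variance. Now apply
Theorem \ref{thm:eigen}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eb}]
For fixed data, expand $\log L$ as $s\rightarrow\infty$, using Stirling's
series and $\tr\hat C=p$. The coefficient of $1/s$ is
\[
\frac{np(n+p+1)}4-\frac{np(n+p+1)}2+\frac{n^2\tr\hat C^2}{4}
=\frac{np}{2}\,u(\hat C).
\]
So $w=1$ is a local maximizer if $u(\hat C)<0$, and is not one if
$u(\hat C)>0$. The result follows from Corollary \ref{cor:john} and
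(\ref{eqn:john}).
\end{proof}

\end{document}
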